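# An Almost-Linear-Time Bicriteria Approximation Scheme for Optimized Rectilinear Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding, in an $N\times N$ pixel grid that holds $M$ tuples, a rectilinear region of maximum confidence subject to a support threshold, or of maximum support subject to a confidence threshold. Yoda et al. gave an exact $O(N^3M)$-time algorithm and an $O(N^3\log M)$-time method whose accuracy depends on a convexity assumption.

We remove the assumption and lower the exponent to essentially 2. For fixed $\varepsilon>0$ and $M$ polynomial in $N$, a deterministic $N^{2+o(1)}$-time algorithm lists $O(\varepsilon^{-2}\log^2M)$ rectilinear regions. Every rectilinear region, however small or thin, has its numbers of successes and failures matched within a factor $1\pm\varepsilon$ by a listed region. The list solves both problems for all thresholds, with relative error $O(\varepsilon)$ in the objective and in the threshold. The support threshold can be met exactly when no pixel holds more than an $\varepsilon$ fraction of it.

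## 1 Introduction

A rule mined from a database is useful when it applies to many records and is usually right. These requirements, called support and confidence (Agrawal, Imielinski, & Swami 1993), compete with each other. An analyst would therefore like to see the best available trade-offs, at a cost close to that of reading the data.

### Two-Dimensional Association Rules

Fukuda et al. (1996) introduced rules of the form $(A,B)\in P\Rightarrow C$, where $A$ and $B$ are numeric attributes and $P$ is a planar region. Each attribute is divided into $N$ buckets, so the $M$ tuples fall into $N^2$ pixels. The *support* of $P$ is the number of tuples in it. Its *hit* is the number of those that satisfy $C$, and its *confidence* is hit divided by support.

An *optimized-confidence* region maximizes confidence subject to having support at least $Z$. An *optimized-support* region maximizes support subject to having confidence at least $\theta$.

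### Rectilinear Regions

Yoda et al. (1997) proposed *rectilinear* regions, which are connected and meet every row and column in an interval. In their experiments these regions predicted better than x-monotone ones. They showed that both optimized regions can be found in $O(N^3M)$ time, but not in time polynomial in $N$ and $\log M$ unless P = NP.

Their faster method maps each region to the point (support, hit) and probes the upper convex hull of these points. It assumes that the optimum is near a point on the hull.

For general pixel counts this can fail badly. Let three consecutive pixels of a row have (support, hit) equal to $(Z-1,Z-1)$, $(1,0)$ and $(T,1)$, where $T\gg Z\ge3$, and let all other pixels be empty. The optimized confidence is $1-1/Z$. The only region point on the upper hull with support at least $Z$ has confidence $Z/(Z+T)$.

### Main Results

We approximate the whole set of (support, hit) points, including those inside the hull. For any integer $h\ge1$, the running time for relative error $\varepsilon$ is

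$$N^{2+O(1/h)}\,\bigl(\varepsilon^{-1}\log NM\bigr)^{O(h)} .$$

With a suitable $h$ this is $N^{2+o(1)}$ whenever $\varepsilon^{-1}\log M=N^{o(1)}$. The exponent 2 is optimal, because one unread pixel may contain the only success. For fixed $\varepsilon$ and $N\le\sqrt M$, as Yoda et al. assume, the time is $M^{1+o(1)}$. The algorithm makes no assumption on the distribution of the tuples, and it handles any fixed number of nonnegative counts per pixel.

The guarantee for optimized regions is bicriteria: in general the threshold is relaxed by a factor $1-O(\varepsilon)$. The lower-order factors are large, and we make no claim about practical speed.

There are two obstacles. First, the natural dynamic program has $\Theta(N^3)$ states. Section 3 replaces it by a graph of nearly quadratic size, in which a wide region is cut only at widely spaced positions. Second, rounding errors accumulate along long paths. Section 4 shows that a region can be narrowed to single pixels at many places with little loss, and uses this to shorten the paths.

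### Related Work

The hull-probing technique is due to Asano et al. (1996). For a single linear objective on $n$ weighted points, González-Aguilar et al. (2021) find a best rectilinear convex hull in $O(n^3)$ time. A recent preprint improves this to $O(n^2\log n)$ (arXiv:2612.33500). Linear objectives reach only the hull of the (support, hit) points.

Rounding for paths with several criteria is classical (Warburton 1987; Hassin 1992), as are small approximate trade-off sets (Papadimitriou & Yannakakis 2000). Rounding once per column in the cubic dynamic program takes about $N^4\varepsilon^{-1}\log M$ time, and it can keep a threshold exact. Faster bicriteria algorithms exist for general digraphs (Ashvinkumar, Bernstein, & Karczmarz 2025), but writing down that program's graph already takes cubic time. We know of no earlier subcubic approximation scheme for either optimized region.

We borrow four further tools:

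- boundary-to-boundary tables for grids (Apostolico et al. 1990);
- the shifting argument (Hochbaum & Maass 1985);
- extra edges that reduce the number of steps in a path (Cohen 2000);
- Thorup's (2004) technique of separating a planar digraph by cheap directed paths and recording the earliest reachable point on each.

## 2 Rectilinear Regions and Their Weights

### Optimized Regions

**Definition 2.1** Pixel $(x,y)$ lies in column $x$ and row $y$, where $1\le x,y\le N$. A nonempty set of pixels is *rectilinear* if it is connected through shared edges and meets each row and column in an interval or not at all. Equivalently, its columns are consecutive intervals, adjacent ones overlap, their tops weakly rise and then fall, and their bottoms weakly fall and then rise. ∎

**Definition 2.2** Each pixel has a *weight* in $\mathbb Z_{\ge0}^d$, and $w(X)=(w_1(X),\dots,w_d(X))$ is the total weight of a set $X$. Each coordinate sums to at most $M$ over the grid. An *$\varepsilon$-cover* is a list of rectilinear regions that contains, for every rectilinear $P$, a region $Q$ with
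$$|w_\alpha(Q)-w_\alpha(P)|\le\varepsilon\,w_\alpha(P)\qquad(\alpha=1,\dots,d).$$ ∎

Throughout, $N,M\ge2$, $0<\varepsilon\le1/2$, and $\Lambda=\varepsilon^{-1}\log_2(NM)$. The dimension $d$ is fixed, constants may depend on it, and arithmetic operations take unit time.

**Theorem 2.1** *There is a constant $C$ such that, for every integer $h\ge1$, an $\varepsilon$-cover with $O((\varepsilon^{-1}\log M)^d)$ regions can be computed deterministically in $O(N^{2+C/h}\Lambda^{Ch})$ time.*

The choice $h=\lceil\sqrt{\log N/\log\Lambda}\,\rceil$ gives time $N^2\Lambda^{O(1)}2^{O(\sqrt{\log N\log\Lambda})}$. We prove the theorem in Section 5.

**Corollary 2.2** *Within the same time, we can find rectilinear regions with the following properties, provided that the optimum in question exists.*

1. *Support at least $(1-\varepsilon)Z$, and confidence at least $1-2\varepsilon$ times the optimized confidence.*
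2. *Confidence at least $(1-2\varepsilon)\theta$, and support at least $1-\varepsilon$ times the optimized support.*
3. *If no pixel has support above $\varepsilon Z$: support at least $Z$, and confidence at least $1-4\varepsilon$ times the optimized confidence.*

**Proof:** Use the weights (hit, support − hit). The listed region that matches $P$ has at least $1-\varepsilon$ times its support and at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ times its confidence. Scanning the list gives 1 and 2.

For 3, take the region from 1. If its support is below $Z$, add pixels one at a time until it reaches $Z$. This can be done so that the region stays rectilinear. If the tops are unequal, raise a lower column adjacent to the highest ones. If they are equal and below $N$, raise the first column. Treat the bottoms likewise, and start a new column when all columns are full. The support grows from at least $(1-\varepsilon)Z$ to at most $(1+\varepsilon)Z$, so the confidence loses at most another factor $1-2\varepsilon$. ∎

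With equal-sized buckets, the hypothesis of 3 holds whenever $Z\ge\lceil M/N\rceil/\varepsilon$.

### Slanted Regions

**Definition 2.3** *Diagonal* $i$ consists of the pixels with $x+y=i$, and $i_p$ denotes the diagonal of pixel $p$. A *track* is a pixel path that moves right or up. We describe it by its column $l_t$ on each diagonal $t$, so that $l_{t+1}-l_t\in\{0,1\}$.

A *band* is the set of pixels between two tracks $l\le r$ on the same diagonals, including the tracks. Its *length* is the number of steps of each track. Its *section* on diagonal $t$ is the pixel interval $[l_t,r_t]$, of *width* $r_t-l_t$. A *slanted region* from $p$ to $q$ is a band whose first and last sections are the single pixels $p$ and $q$. ∎

The width changes by at most one from a diagonal to the next. Slanted regions are exactly the rectilinear regions whose tops and bottoms are both nondecreasing. Equivalently, they are those that contain the lower left and upper right corners of their bounding box. Monotonicity of the tops and bottoms gives the following property.

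> **(R)** If a slanted region contains $a$ and $b$, with $a$ weakly above and to the left of $b$, then it contains the rectangle that they span.

**Definition 2.4** Order pixels coordinatewise, and put $SW(p)=\{v:v\le p\}$ and $NE(q)=\{v:v\ge q\}$. A *staircase* at a corner of a rectangle is a subset that contains, with each pixel, the rectangle between that pixel and the corner.

A *frame* $(T,p,q)$ consists of pixels $p,q$ with $i_p<i_q$ and a slanted region $T\supseteq SW(p)\cup NE(q)$. To *cap* the frame is to replace these two rectangles by nonempty staircases at $p$ and at $q$. ∎

**Lemma 2.3** *Every capped frame is rectilinear. Every rectilinear region with at least two pixels is a capped frame or the left-right mirror image of one.*

**Proof:** Capping deletes a downward-closed set and an upward-closed set, so rows and columns remain intervals. Diagonals $i_p,\dots,i_q$ are untouched. They form a band of positive length, which is connected. A remaining pixel on an earlier diagonal has a right or upper neighbor in $T$, and this neighbor also remains. Later diagonals are symmetric. Hence the result is connected.

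Conversely, choose a leftmost, a rightmost, a lowest and a highest pixel of $P$. Let $y_L,y_R$ be the rows of the first two, and $x_B,x_T$ the columns of the last two. Reflection changes the sign of
$$\Delta=(x_T-x_B)+(y_R-y_L),$$
so assume $\Delta\ge0$. Put $p=(x_B,y_L)$ and $q=(x_T,y_R)$. Then $i_q-i_p=\Delta$.

If $y_L\le y_R$, then every column of $P$ has top at least $y_L$ and bottom at most $y_R$, so $p,q\in P$. Otherwise $x_B\le x_T$, and the transposed argument applies. Thus $P$ contains four segments: from $p$ to the leftmost and lowest pixels, and from $q$ to the rightmost and highest pixels.

It follows that $P\cap SW(p)$ and $P\cap NE(q)$ are staircases. Moreover, in any row or column that meets both $P$ and one of the two rectangles, the two intervals overlap. A row or column that meets both rectangles also meets $P$. Hence $T=P\cup SW(p)\cup NE(q)$ is rectilinear, and therefore slanted.

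If $\Delta=0$, one of the four segments has more than one pixel, since otherwise $P$ is a single pixel. Move $p$ or $q$ one step along it. The intervals just considered still overlap or abut, and now $i_p<i_q$. ∎

### Rounding

Until Section 5, fix powers of two $\omega_1,\dots,\omega_d\in[1,M]$ and a small number $\eta=1/k$, with $k$ an integer. The notation $\tilde O$ hides factors polynomial in $k\log NM$.

**Definition 2.5** Put $\|z\|=\sum_\alpha|z_\alpha|/\omega_\alpha$. A vector $z'$ is *$\delta$-close* to $z$ if $\|z'-z\|\le\delta\|z\|$. For a band or track $P$, let $w^*(P)$ be its weight without its first diagonal. We call $\|w^*(P)\|$ its *cost*. ∎

The norm is additive on nonnegative vectors, so $\delta$-closeness is preserved by sums. Successive errors $\delta$ and $\delta'$ combine to at most $\delta+\delta'+\delta\delta'$.

All weights below are integer vectors in $[0,M]^d$. The *class* of such a vector $z\neq0$ at precision $\gamma$ consists of the power of two $\rho$ with $\rho\le\|z\|<2\rho$ and the integers $\lfloor dz_\alpha/(\gamma\rho\omega_\alpha)\rfloor$. Zero has its own class. There are $O(\gamma^{-d}\log M)$ classes, and vectors in the same class are $\gamma$-close.

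**Lemma 2.4** *Consider a digraph of size $E$ whose path weights are such vectors, with some start nodes labeled by numbers. In $\tilde O(EL^{O(1)})$ time we can list $\tilde O(L^{O(1)})$ paths into each node, with the following property. Every path of at most $L$ edges from a start node is matched by a listed path that has the same end, an $\eta$-close weight, and a start label at least as large.*

**Proof:** Extend paths one edge at a time. For each number of edges, each node and each class at precision $\eta/(2L)$, keep one path of largest label. The accumulated error is at most $(1+\eta/(2L))^L-1\le\eta$. ∎

For a positive integer $i$, let $\lambda(i)$ be the largest power of two dividing $i$. An interval of positive integers has a unique element $m$ that maximizes $\lambda$, which we call its *peak*. The peak is the only multiple of $\lambda(m)$ in the interval. It is therefore obtained both by rounding the left end up and by rounding the right end down to such a multiple.

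## 3 A Sparse Graph of Regions

We represent staircases and paths by pointers to their parts, and expand them only for the final output.

### Staircases

**Lemma 3.1** *After $\tilde O(N^2)$ preprocessing, we can answer the following query in $\tilde O(1)$ time. Given a rectangle and one of its corners, list staircases at that corner, with their weights, so that every staircase there is matched by a listed one of $\eta$-close weight.*

**Proof:** By symmetry, consider the lower left corner. A *crossing* of a rectangle is a path along pixel edges that moves right or down. It runs from a point of the top or left side to a designated exit side, right or bottom. Extend it along the sides to the upper left and lower right corners. Its weight is that of the rectangle's pixels under the extended path.

Starting earlier on the entry side, or continuing along the exit side, does not change the weight. So an earlier exit can always replace a later one. A *table* for the rectangle lists crossings for every entry point and exit side. Every crossing must be matched by a listed one that has a close weight and exits no later.

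Suppose that a rectangle is divided into an array of cells that have tables. A crossing passes through a sequence of cells, each to the right of or below the previous one. Its weight is the sum of the weights of the cell crossings and of the whole cells under the sequence. We add the cells to the left of the first cell at the start, and the others when the sequence leaves their column.

For a given entry point, process the cells in order and extend partial crossings by table lookup. For each cell, exit side and class at precision $\gamma$, keep only a partial crossing with the earliest exit. Prune the final list in the same way. A sequence of $s$ cells adds $O(s\gamma)$ to the error of the tables.

Build tables for all products of two dyadic intervals, each from its two halves. There are $O(N^2\log N)$ entry points in total, and the recursion has depth $O(\log N)$. A query rectangle is an $O(\log N)\times O(\log N)$ array of such cells, and we enter it at its upper left corner. The total error is $O(\gamma\log N)$, so a small multiple of $\eta/\log N$ serves as $\gamma$. ∎

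### Wings

**Definition 3.1** Let $c$ be a track on diagonals $i,\dots,j$ that goes right and then up, where either part may be empty. Fix a pixel of diagonal $i$ in a column $a\le c_i$. Every track $l$ with $l_i=a$ and $l_j=e\le c_j$ satisfies $l\le c$. Its *left wing* consists of the pixels with $l_t\le x<c_t$ on the diagonals $i<t\le j$. We call $c$ the *base* and $e$ the *end* of the wing. *Right wings* are defined by exchanging rows and columns.

A pixel set $X$ *realizes* a vector $z$ if $w(X)\ge z$ and $w(X)$ is $\eta$-close to $z$. ∎

**Lemma 3.2** *Given $c$ and $a$, we can list in $\tilde O(1)$ time pairs $(I,z)$, each an interval and a weight, with two properties.*

1. *For each listed pair and each $e\in I$, some wing with end $e$ realizes $z$.*
2. *For each wing $X$, some listed pair has the end of $X$ in $I$ and has $z$ $7\eta$-close to $w(X)$.*

*The same holds if diagonal $j$ is omitted from all wings.*

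**Proof:** The possible ends form an interval. The smallest wing $F(e)$ with end $e$ comes from the track $f^e_t=\min(a+t-i,e)$. Its weight is available in constant time, by taking prefix sums along diagonals and then summing these along rows and columns.

The wings with end $e$ are the disjoint unions of $F(e)$ with a staircase at the lower right corner of $[a,e-1]\times[i-a+1,j-e]$. Thus Lemma 3.1 approximates all wings with any given end.

If $e'\le e$, then $F(e')\supseteq F(e)$. Also, if $X$ is the wing of a track $l$ with end $e$, then $X\cup F(e')$ is the wing of the track $\min(l,f^{e'})$, which has end $e'$.

By binary search, divide the ends into $\tilde O(1)$ intervals $J$, on each of which $\|w(F(e))\|$ is zero throughout or varies by a factor of at most $1+\eta$. Let $e'\le e$ lie in the same interval, and let $X$ have end $e$. Since $X\supseteq F(e)$,
$$X\cup F(e')\ \text{ realizes }\ w(X).\tag{1}$$

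Fix $J$ and a class at precision $\eta$, with scale $\rho$. Let $z_0$ be the common rounded-down value of its members. For the zero class take $\rho=0$ and $z_0=0$. Say that $e$ *passes* if the approximating list for end $e$ contains a wing whose weight is within distance $6\eta\rho$ of $z_0$.

If $\min J$ passes, use binary search to find a passing $e\in J$ such that $e=\max J$ or $e+1$ fails. This does not require the test to be monotone. Output $[\min J,e]$ with the weight of the wing found. Property 1 follows from (1).

Suppose now that a wing $X$ in this class has end $e_0\in J$. For every $e\le e_0$ in $J$, the list for $e$ approximates $X\cup F(e)$. By (1), it contains a weight within $(1+2+3)\eta\rho$ of $z_0$. So all these ends pass, and the search returns an end $e\ge e_0$. The output weight is within $7\eta\rho$ of $w(X)$, which proves property 2.

Omitting diagonal $j$ changes only the sets $F(e)$, and they remain nested. ∎

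### The Graph

**Definition 3.2** A *port* is a pixel interval on a diagonal $i$ whose width is at most $5\lambda(i)$. ∎

Every pixel is a port. The number of ports is $O(N\sum_{i\le2N}\lambda(i))=O(N^2\log N)$. Since widths change by at most one per diagonal, every band has the following property.

> **(P)** If its section on $i$ is a port, $\lambda(j)>\lambda(i)$, and $|j-i|\le\lambda(j)$, then its section on $j$ is a port.

The nodes of the graph $G_0$ are the ports, a source, a sink, and auxiliary nodes called *hubs*. We first give the non-hub nodes *departures* and *arrivals*. Each consists of a diagonal, a weight, and a rectangle $I\times I'$ of pairs $(l,r)$, which represent sections on that diagonal.

1. Each port has one arrival and one departure that consist of its own section and have weight zero.

2. For each port and each power of two, consider two straight tracks $c$ of that length, when they fit in the grid. One goes up from the right end of the port, and the other goes right from its left end. Apply Lemma 3.2 to the left and right wings with base $c$ that start at the two ends of the port. Every two resulting pairs $(I,z)$ and $(I',z')$ give a departure on the last diagonal of $c$, with rectangle $I\times I'$ and weight $z+z'+w^*(c)$.

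3. For each pixel $p=(x,y)$, round $i_p$ up to a multiple of each power of two. Let $c$ be a straight track from $p$ to that diagonal. Consider the left wings that start at $(1,y)$, whose base runs from there to $p$ and then along $c$. Consider likewise the right wings that start at $(x,1)$. Combine their pairs as in item 2, and add the weight of each listed staircase at $p$ in $SW(p)$. These are the departures of the source. An empty staircase is first replaced by $\{p\}$. This is harmless, because the empty staircase can match only staircases of weight zero.

4. The arrivals of the sink are defined as in item 3, rotated by 180 degrees. For a pixel $q$, the diagonal is obtained by rounding $i_q-1$ down, and the pixels of that diagonal are omitted from the weight.

We connect a departure to an arrival whenever they lie on the same diagonal and their rectangles intersect. Hubs let us do this with few edges. Two intervals intersect exactly when one contains the left end of the other. This happens exactly when a maximal dyadic subinterval of the one is among the $O(\log N)$ dyadic intervals that contain that end.

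A hub specifies a diagonal and, for each of the two coordinates, a dyadic interval and which side plays which role. Each departure gives edges from its node to its $O(\log^2N)$ hubs. Each arrival gives edges from its $O(\log^2N)$ hubs to its node. These edges carry the weight of the departure or arrival. A *link* is a pair of consecutive edges through a hub.

**Lemma 3.3** *The graph $G_0$ can be built in $\tilde O(N^2)$ time, and each port has degree $\tilde O(1)$. The weight of any path between ports is realized by a band with those end sections, without its first diagonal. The weight of any path from source to sink is realized by a rectilinear region.*

**Proof:** The bounds follow from the construction. For each link, choose a section in the intersection of its two rectangles. Lemma 3.2 supplies wings that end there. Consecutive pieces agree on their common section and are counted on disjoint diagonals. They therefore form a band that realizes the sum of the weights.

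A path from source to sink gives a capped frame. Indeed, diagonals never decrease along the path, the first is at least $i_p$, and the last is less than $i_q$. Lemma 2.3 completes the proof. ∎

### Bands with Few Turns

**Definition 3.3** A path *follows* a band $P$ *with error $\delta$* if it joins the end sections of $P$, all its ports are subsets of $P$, and its weight is $\delta$-close to $w^*(P)$. ∎

**Lemma 3.4** *Suppose that the end sections of a band are ports, and that a track in the band joins them with at most $s$ turns. Then a path of $O((s+1)\log N)$ links in $G_0$ follows the band with error $7\eta$.*

**Proof:** Divide the range of diagonals into $O(\log N)$ dyadic intervals, by stepping from each end toward the peak with steps $i\mapsto i\pm\lambda(i)$. By (P), the sections at all division points are ports.

Repeatedly bisect any interval across which the band contains no straight track. Such an interval has a turn of the given track in its interior. Hence at most $s$ intervals of each length are bisected, and none of length one.

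Let $[m-\lambda,m+\lambda]$ be a bisected interval, so that $\lambda=\lambda(m)$. If $r_m-l_m\ge2\lambda$, then
$$l_{m+\lambda}\le l_m+\lambda\le r_m-\lambda\le r_{m-\lambda},$$
and a vertical track would cross the interval. So the width on $m$ is below $2\lambda$, and the new section is a port.

Each final interval $[i,j]$ is crossed by a straight track. If that track is vertical, then $l_j\le r_i$, so the band contains the vertical track from the right end of section $i$. The horizontal case is symmetric. This part of the band therefore consists of a track from item 2 and two wings. Lemma 3.2 gives the required link. ∎

## 4 Shortcuts

A region may need about $N$ turns, which is too many for Lemma 2.4. We now add links so that every slanted region is followed by a short path.

### Pinching

**Definition 4.1** To *pinch* a slanted region at one of its pixels $v$ is to delete all pixels that are incomparable with $v$. ∎

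Pinching leaves two slanted regions joined at $v$. For $v=(x,y)$, the tracks of the later one are $\max(l_t,x)$ and $\min(r_t,t-y)$. The earlier one is symmetric.

The *zigzag* from a pixel $p$ of a slanted region goes right as far as the region allows, then up as far as it allows, and so on to the last pixel. Let $v_1,v_2,\dots$ be the ends of its rightward runs.

**Lemma 4.1** *For $s\ge2$, the sets deleted by pinching at $v_s$ are pairwise disjoint. Each lies strictly above and to the left of $v_s$.*

**Proof:** By (R), a pixel strictly below and to the right of $v_s$ would put the right neighbor of $v_s$ in the region. So there is no such pixel.

Let $u$ be the end of the upward run from $v_{s-1}$. It has the column of $v_{s-1}$ and the row of $v_s$. By (R), a pixel above this row and weakly to the left of $u$ would put the upper neighbor of $u$ in the region. Hence the deleted pixels lie in the columns strictly between $v_{s-1}$ and $v_s$. ∎

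Let $P$ be a slanted region, and start the zigzag at its first pixel. Pinch at the $v_s$ with $s\ge2$ in one residue class modulo $k$, chosen to delete the least. This loses at most an $\eta$ fraction of the cost and leaves the zigzag intact.

We call the result the *necklace* of $P$. It is a sequence of slanted regions, called *beads*, each starting at the last pixel of the previous one. Their costs add up to the cost of the necklace. Each bead contains a track from end to end with $O(k)$ turns. By Lemma 3.4, it is followed with error $7\eta$ by at most $H_0=O(k\log N)$ links. Put
$$B=3(k+1)^h,\qquad H=BH_0 .$$

### Cheap Separators

We use the following result (Lipton & Tarjan 1979, Lemma 2 and the accompanying algorithm). *Given a planar graph with a rooted spanning tree and $n$ vertices besides the root, one can find in $O(n)$ time two tree paths from the root whose removal leaves no component with more than $2n/3$ vertices.* We apply it recursively, as Thorup (2004) does.

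Let $\sigma$ be zero or a power of two in $[1/M,2dM]$, and let $m$ be a diagonal. Define $V^-(m,\sigma)$ to be the set of pixels on diagonals in $(m-\lambda(m),m]$ from which a track of cost at most $\sigma$ leads to diagonal $m$. Define $V^+(m,\sigma)$ on $[m,m+\lambda(m))$ in the same way, using tracks that come from diagonal $m$.

Let $V$ be one of these sets. Take its grid graph and add a root adjacent to its pixels on diagonal $m$. This graph is planar. Cheapest tracks, found by a sweep, give a spanning tree.

Remove two root paths, and recurse in each component with the removed subtree contracted into the root. After $D\le\log_{3/2}N^2+1$ levels, nothing remains. Every removed path, without the root, is a track of cost at most $\sigma$.

Group the levels into $h$ batches of at most $\lceil D/h\rceil$ levels. Let $S_s$ be the set removed in the first $s$ batches, so that
$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_h=V.$$

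**Definition 4.2** A *cluster* of stage $s$ is a component $U$ of $V\setminus S_{s-1}$. The set $U\cap S_s$ is a union of at most $K=2^{\lceil D/h\rceil+1}=O(N^{4/h})$ removed tracks. Cut each of them greedily into at most $kB+1$ disjoint tracks of cost at most $\eta\sigma/B$. These are the *portals* of $U$. ∎

Such a cutting exists because cost omits the first pixel, so a heavy pixel can start a new portal. Over all $m$, $\sigma$ and stages, each pixel lies in $O(h\log N\log M)$ clusters.

**Lemma 4.2** *The necklace of a slanted region $P$ can be divided into at most $B$ consecutive parts, each of one of two kinds:*

1. *a single bead;*
2. *a run $R$ of beads inside a cluster $U$, where $R$ contains a pixel $v$ of a portal of $U$. Pinching $R$ at $v$ loses at most an $\eta$ fraction of its cost, and the portal has cost at most $2\eta\|w^*(P)\|/B$.*

**Proof:** Choose $\sigma$ with $\|w^*(P)\|\le\sigma\le2\|w^*(P)\|$, and let $m$ be the peak of the diagonals of $P$. Make one bead that meets diagonal $m$ a part. Every pixel of $P$ is joined to diagonal $m$ by a track in $P$, whose cost is at most $\sigma$. Hence the earlier beads lie in $V^-(m,\sigma)$, and the later ones lie in $V^+(m,\sigma)$.

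Process these two runs starting at stage $s=1$. A run $R$ at stage $s$ lies in $V\setminus S_{s-1}$. Being connected, it lies in one cluster.

Suppose that some bead of $R$ meets $S_s$ and has at most an $\eta$ fraction of the cost of $R$. Choose $v$ in the intersection. Pinching at $v$ affects only that bead, so $R$ is a part of the second kind.

Otherwise, at most $k$ beads of $R$ meet $S_s$. Make each of them a part. The remaining beads form at most $k+1$ runs that avoid $S_s$, and we pass these to stage $s+1$.

No run survives stage $h$. Each initial run therefore yields at most $(k+1)^h$ parts. ∎

### Adding the Shortcuts

**Theorem 4.3** *In $N^2(KB\log NM)^{O(1)}$ time we can extend $G_0$ to a graph $G^*$ in which every slanted region is followed by at most $H$ links with error $O(\eta\log N)$, provided that $\eta\log N$ is below a small constant. The two realization statements of Lemma 3.3 remain true in $G^*$.*

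**Proof:** We build graphs $G_0\subseteq G_1\subseteq\cdots$. In $G_t$, every slanted region of length at most $2^t$ will be followed by at most $H$ links with error $\delta_t=O((t+1)\eta)$. For $t=0$ this holds with $\delta_0=7\eta$, by Lemma 3.4. We stop at $t=\lceil\log_2 2N\rceil$.

*Doubling the length.* Consider a slanted region of length at most $2^{t+1}$. Its necklace consists of one middle bead and at most two slanted regions of length at most $2^t$. This gives the following fact.

> **(D)** Every slanted region of length at most $2^{t+1}$ is followed in $G_t$ by at most $3H$ links with error $\delta_t+O(\eta)$.

It remains to reduce $3H$ to $H$.

*Construction.* For each cluster $U$, take the subgraph of $G_t$ formed by the ports whose left end lies in $U$, together with their edges and adjacent hubs. For each portal $S$ of $U$, apply Lemma 2.4 to this subgraph with $L=6H$. The start nodes are the pixels of $S$, and later pixels have larger labels. Apply it also to the reversed subgraph, with earlier pixels preferred.

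Create a new hub for each pixel $u$ of $S$, and add edges as follows.

- For each listed path from a pixel $a\in U$ to a pixel $v'\in S$, add edges from $a$ to hubs. Use those $u\in S$ whose diagonal is obtained by rounding $i_{v'}$ up to a multiple of a power of two. The weight is that of the path plus $w^*$ of the part of $S$ from $v'$ to $u$.
- For each listed path from a pixel $v''\in S$ to a pixel $b\in U$, add edges from hubs to $b$ in the same way, rounding $i_{v''}$ down.

This defines $G_{t+1}$. Each new link stands for a path of $G_t$, then a track, then another path of $G_t$, all joined at single pixels. So the realization statements are preserved.

*Correctness.* Let $P$ have length at most $2^{t+1}$, and divide its necklace by Lemma 4.2. A single bead takes at most $H_0$ links.

Let $R$ be a part of the second kind, from $a$ to $b$, with pixel $v$ on the portal $S$. Pinch $R$ at $v$. By (D), the two halves are followed by paths of at most $3H$ links. Their ports are subsets of $R\subseteq U$, so both paths lie in the subgraph that we searched.

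The lists therefore contain paths with $\eta$-close weights from $a$ to some $v'\le v$ and from some $v''\ge v$ to $b$, where $v',v''\in S$. The corresponding edges share the hub at the peak of $[i_{v'},i_{v''}]$. Thus a single link joins $a$ to $b$. Its weight differs from $w^*(R)$ by a vector of norm at most
$$(\delta_t+O(\eta))\,\|w^*(R)\|+2\eta\,\|w^*(P)\|/B .$$

The region behind this link may leave $P$. However, the only ports of the link are $a$ and $b$, and these lie in $P$. Summing over the at most $B$ parts, we obtain a path that follows $P$ with at most $BH_0=H$ links and error $\delta_{t+1}=\delta_t+O(\eta)$.

*Time.* Put $\Gamma=KB\log_2 NM$. Each port takes part in $\Gamma^{O(1)}$ searches per round. Each search adds $\Gamma^{O(1)}$ edges at a pixel, regardless of its current degree. There are $O(\log N)$ rounds, so all ports have degree $\Gamma^{O(1)}$ throughout. Hence the searched subgraphs have total size $N^2\Gamma^{O(1)}$, and the total time is of the same form. ∎

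## 5 The Approximation Algorithm

Take $k$ to be a sufficiently large multiple of $\varepsilon^{-1}\log N$. The algorithm is as follows.

1. For the grid and its mirror image, and for each of the $O(\log^dM)$ choices of $\omega$, build $G^*$.
2. Apply Lemma 2.4 from the source, allowing $3H+2$ links. Expand every path listed at the sink into a rectilinear region, and compute its true weight.
3. Add all single pixels as candidates.
4. Group the candidates by the values $\lfloor\log_{1+\varepsilon/3}w_\alpha\rfloor$, treating zero separately. Keep one from each group.

**Proof of Theorem 2.1:** The output has $O((\varepsilon^{-1}\log M)^d)$ regions, and all are rectilinear by Theorem 4.3. When we expand a path, we skip links that do not advance. This leaves $O(N)$ links at each of $O(\log N)$ levels, so expansion fits within the time bound of Theorem 4.3. Since $K=O(N^{4/h})$ and $B=\Lambda^{O(h)}$, the running time is as claimed.

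Let $P$ be a rectilinear region with at least two pixels. By Lemma 2.3, we may assume that it is a capped frame $(T,p,q)$. Choose $\omega$ so that
$$\omega_\alpha\le\max(1,w_\alpha(P))<2\omega_\alpha\qquad(\alpha=1,\dots,d).$$
Then $\|w(P)\|\le2d$. We construct a short path from source to sink whose weight is close to $w(P)$.

*Pinching the frame.* Follow the zigzag of $T$ from $p$. Let $v_1,\dots,v_n$ be the ends of its rightward runs that lie on diagonals at most $i_q$.

We claim that $p<v_s<q$ for $2\le s<n$. If $q$ were incomparable with $v_s$, it would lie above and to the left of $v_s$, by Lemma 4.1. By (R), the upward run from $v_s$ would then reach the row of $q$, beyond diagonal $i_q$. This contradicts $s<n$. So $q$ is comparable with $v_s$, and it lies on a later diagonal.

Pinching at these pixels therefore deletes nothing from $SW(p)\cup NE(q)$, and the deleted sets are disjoint subsets of $P$. Pinch at the cheapest residue class of the indices $2\le s<n$ modulo $k$. We obtain a frame $(T',p,q)$. With the same caps it gives a region $P'$ whose weight is $\eta$-close to $w(P)$.

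*The two ends.* Let $g$ be the larger of the distances from $p$ to the two ends of its section in $T'$, measured in columns. By (R), $T'$ contains a straight track of length $g$ that starts at $p$. Let $\lambda$ be the largest power of two that is at most $\max(g,1)$. Round $i_p$ up to a multiple $i$ of $\lambda$.

The straight track reaches diagonal $i$. The width there is at most $2g+\lambda\le5\lambda$, so this section is a port.

In the same way, we round $i_q-1$ down to a diagonal $j$ whose section is a port and is joined to $q$ by a straight track. When $g=0$ at this end, we use the fact that $q$ has a left or lower neighbor in $T'$.

Up to diagonal $i$, the frame consists of $SW(p)$, the straight track, and the two wings of item 3. Hence, provided that $i<i_q$, the source has a departure that contains the section of $T'$ on $i$. Its weight is $7\eta$-close to the weight of $P'$ up to that diagonal. The same is true on any earlier diagonal obtained by rounding up $i_p$. Symmetric statements hold for the arrivals of the sink.

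*The middle, when there is a pinch.* Let $u$ and $u'$ be the first and last pinched pixels. The width is zero on their diagonals, so it is at most $i_u-i_p$ at $p$ and at most $i_q-i_{u'}$ at $q$. It follows that $i\le i_u\le i_{u'}\le j$.

The zigzag has $O(k)$ turns on each of $[i,i_u]$ and $[i_{u'},j]$, so Lemma 3.4 applies to these two bands. We take the constant in $H_0$ large enough to cover them. Theorem 4.3 applies to the slanted region from $u$ to $u'$. With the links at the source and the sink, this gives at most $3H+2$ links.

*The middle, when there is no pinch.* Now the zigzag has $O(k)$ turns between diagonals $i_p$ and $i_q$. Let $m$ be the peak of $[i_p,i_q-1]$. Replace $i$ by $\min(i,m)$ and $j$ by $\max(j,m)$. These are still permitted roundings, and the straight tracks still reach them.

If $i=j$, the departure and the arrival contain a common section, so one link joins the source to the sink. If $i<j$, one of the two differs from $m$ and was left unchanged. Its section is a port, so by (P) the section on $m$ is a port as well. Both end sections are thus ports, and Lemma 3.4 applies to $[i,j]$.

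*The error.* In either case, the path has at most $3H+2$ links and its weight is $O(\eta\log N)$-close to $w(P)$. The search and the realization each add $O(\eta)$. By the choice of $k$, step 2 therefore produces a region $Q$ with $\|w(Q)-w(P)\|\le\varepsilon/3$. Hence
$$|w_\alpha(Q)-w_\alpha(P)|\le\frac{\varepsilon}{3}\max(1,w_\alpha(P))\qquad(\alpha=1,\dots,d).$$
If $w_\alpha(P)=0$, integrality gives $w_\alpha(Q)=0$. Step 4 changes each coordinate by a factor of at most $1+\varepsilon/3$, so the output is an $\varepsilon$-cover. ∎
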